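# SIMULTANEOUS STABILIZATION FOR THE EVALUATION OF UNBOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether noisy data in a Hilbert space can be smoothed once so that the result serves for the evaluation of many closed operators. For an arbitrary countable family we give an *a posteriori* scheme that converges in the graph norm of every member whose domain contains the exact data. For each fixed exact data vector, it attains the optimal order under any prescribed countable set of Hölder source conditions, and orders arbitrarily close to optimal under all others. Neither countability restriction can be dropped in general. We also characterize the finite families on a separable space that admit a linear scheme. Two operators with a common core always do, although no order can be guaranteed. Three operators with densely nested domains need not.

*2020 Mathematics Subject Classification.* Primary 65J20, 47A52; Secondary 47A58, 46B28.

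*Key words and phrases.* Unbounded operator, stabilized evaluation, data smoothing, multi-parameter regularization.

## 1. Introduction

To solve a linear inverse problem one must usually apply a closed unbounded operator $L$ to a vector $x$ that is known only through an approximation $x^\delta$ with $\|x-x^\delta\|\le\delta$. Groetsch [3] isolated the stabilization involved in this task. His iteration replaces $x^\delta$ by a smoothed vector, to which $L$ itself is then applied. The smoothing, however, is built from $L$. If the same data are to be submitted to another operator, they must be smoothed again, and the two answers need not be the values of the operators at any one vector.

This note determines how far the smoothing can be separated from the operator. We are given a family of closed operators, with no commutativity or comparability assumed, and we are not told which of their domains contain $x$. We seek one smoothed vector that is good for every operator that can be applied to $x$.

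We show that every countable family can be stabilized in this way (Theorem 3.1). Each operator obtains orders of convergence arbitrarily close to those it could obtain alone, and exactly those orders for any countable set of source exponents fixed in advance. The estimates are uniform in the noise for each fixed $x$. The theorem is sharp in two respects. For a certain pair of operators, no uncountable Borel set of exponents can be served exactly (Theorem 4.1). For a certain uncountable family, even convergence is impossible (Theorem 6.2).

For a single operator, a linear method with an *a priori* parameter always suffices for convergence. On a separable space this remains true for two operators with a common core, and the convergence theorem of [3] carries over with the same stopping condition (Theorem 5.1). The convergence can, however, be arbitrarily slow for every linear method (Theorem 5.2). For finitely many operators, a linear method exists precisely when a trace condition holds (Theorem 5.3). The condition fails for the identity together with two ordinary differential operators (Theorem 6.1). Thus nonlinear dependence on the data can be necessary for convergence itself, even though all the operators are linear and all the spaces are Hilbert spaces.

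## 2. Smoothers and an iterative method

Let $H$ be a real or complex Hilbert space. All operators to be evaluated are closed and densely defined in $H$, and each takes its values in some Hilbert space. We use the graph norm $\|u\|_L^2=\|u\|^2+\|Lu\|^2$, with $\|u\|_L=\infty$ for $u\notin\mathcal D(L)$.

A *smoother* is a family of maps $S_\delta:H\to H$, $\delta>0$. Its error for $L$ is
$$E_L(x,\delta)=\sup\{\|S_\delta x^\delta-x\|_L:\ \|x^\delta-x\|\le\delta\}.$$
The smoother *stabilizes* $L$ if $E_L(x,\delta)\to0$ as $\delta\to0$ for every $x\in\mathcal D(L)$. In particular, $S_\delta x^\delta$ must then belong to $\mathcal D(L)$ for small $\delta$. The smoother is *linear* if every $S_\delta$ is linear. For indexed operators $L_i$ we write $\|\cdot\|_i$ and $E_i$.

By von Neumann's theorem [13], $\widetilde L=(I+L^*L)^{-1}$ is an injective positive contraction. If $\mu_u$ is its spectral measure at $u$, then
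$$\|u\|_L^2=\int_{(0,1]}t^{-1}\,d\mu_u(t),\qquad u\in H. \tag{1}$$
For $\nu\ge0$ put
$$X_\nu(L)=R(\widetilde L^{\,\nu+1/2}),\qquad \theta(\nu)=\frac{2\nu}{2\nu+1}.$$
Then $X_0(L)=\mathcal D(L)$. By polar decomposition, $x\in X_\nu(L)$ is equivalent to the source condition $Lx\in R((I+LL^*)^{-\nu})$ used in [3]. The optimal order associated with this condition is $\delta^{\theta(\nu)}$.

The theory for one operator is developed in [12], [3], [4] and [6]. In that case, Landweber iteration with the discrepancy principle attains the optimal order for all $\nu>0$ at once [2, Chapter 6]. Finitely many operators whose inverses $\widetilde L_i$ commute can be stabilized by multiplying their linear smoothers. In general one can combine $L_1,\dots,L_m$ into the operator $u\mapsto(L_1u,\dots,L_mu)$, but its theory covers only vectors that lie in all the domains, under source conditions for the combined operator. The closest earlier work on our question appears to be that on smoothing followed by inversion [7] and on regularization with several penalties [10]. We know of no result there for arbitrary families when it is unknown which domains contain $x$.

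Our building block is the iteration of [3] with unit steps, which goes back to an idea of Lardy [8]:
$$x_0^\delta=0,\qquad x_{n+1}^\delta=x_n^\delta+\widetilde L(x^\delta-x_n^\delta). \tag{2}$$
With $G=I-\widetilde L$, the data defect is $x^\delta-x_n^\delta=G^nx^\delta$. The error in the graph norm can be read off from the defects of the exact data. Define
$$e_n(x)=\Big(2\sum_{k\ge n}\|G^kx\|^2\Big)^{1/2}\in[0,\infty].$$

**Lemma 2.1.** *If $x\in H$ and $\|x-x^\delta\|\le\delta$, then*
$$\|x-x_n^\delta\|_L\le e_n(x)+\delta\sqrt n. \tag{3}$$
*If $x\in X_\nu(L)$ with $\nu\ge0$, then $n^\nu e_n(x)\to0$.*

*Proof.* For $0<t\le1$,
$$2\sum_{k\ge n}(1-t)^{2k}=\frac{2}{2-t}\cdot\frac{(1-t)^{2n}}{t}.$$
Hence (1) gives $\|G^nx\|_L\le e_n(x)\le\sqrt2\,\|G^nx\|_L$. Also $(1-(1-t)^n)^2/t\le n$, so $\|(I-G^n)u\|_L\le\sqrt n\,\|u\|$. Now (3) follows from
$$x-x_n^\delta=G^nx+(I-G^n)(x-x^\delta).$$
If $x=\widetilde L^{\,\nu+1/2}w$, then
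$$n^{2\nu}\|G^nx\|_L^2=\int_{(0,1]}(nt)^{2\nu}(1-t)^{2n}\,d\mu_w(t).$$
The integrands are uniformly bounded and tend pointwise to zero. $\square$

The observable counterpart of $e_n(x)$ is
$$e_n^\delta=\Big(2\sum_{k\ge n}\big(\|x^\delta-x_k^\delta\|-\delta\big)_+^2\Big)^{1/2}.$$
The norms of the defects decrease to zero, so this sum ends as soon as one of them is at most $\delta$.

Let $\varphi(n)$, $n\ge1$, be a positive sequence, regarded as a proposed error bound. Let $N(x)$ be the least $N\ge1$ such that
$$e_n(x)\le\varphi(n)\quad\text{for all }n\ge N,$$
with $N(x)=\infty$ if there is none. Define $N^\delta$ in the same way from $e_n^\delta$. It is finite and is found in finitely many steps of (2).

**Lemma 2.2.** *Let $x\in H$ and $\|x-x^\delta\|\le\delta$. Then $N^\delta\le N(x)$. For each positive integer $m$ there is a $\delta_0>0$, independent of $x^\delta$, such that*
$$\min(N^\delta,m)=\min(N(x),m)\qquad\text{if }\delta<\delta_0 .$$

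*Proof.* Since $\|G\|\le1$,
$$(\|G^kx\|-2\delta)_+\le(\|G^kx^\delta\|-\delta)_+\le\|G^kx\|. \tag{4}$$
Thus $e_n^\delta\le e_n(x)$, and $N^\delta\le N(x)$.

Let $M=\min(N(x),m)$. We must show that $N^\delta\ge M$ for small $\delta$, and may assume $M>1$. There is an $n\ge M-1$ with $e_n(x)>\varphi(n)$. This inequality persists when the series defining $e_n(x)$ is replaced by a long enough finite sum. By (4), $e_n^\delta>\varphi(n)$ for all small $\delta$ and all admissible $x^\delta$. Hence $N^\delta\ge n+1\ge M$. $\square$

## 3. A posteriori stopping scheme

Let $L_1,L_2,\dots$ be given. Fix a list of *tasks* $j=1,2,\dots$. Task $j$ consists of an operator $L_{i(j)}$, a positive sequence $\varphi_j$, and a weight $w_j>0$. We require $\sum_jw_j\le1$.

Write $N_j(x)$ and $N_j^\delta$ for the indices of Section 2 belonging to $L_{i(j)}$ and $\varphi_j$. Given the data, set
$$r_j=\min_{n\ge N_j^\delta}\big(\varphi_j(n)+\delta\sqrt n\big).$$
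Let $u_j$ be the iterate (2) for $L_{i(j)}$ at the first index where this minimum is attained. By (3),
$$N_j^\delta=N_j(x)\quad\Longrightarrow\quad\|x-u_j\|_{i(j)}\le r_j. \tag{5}$$

We cannot tell for which tasks the premise of (5) holds. Lemma 2.2 shows, however, that a task for which it keeps failing has a large value of $N_j^\delta$. We therefore admit the tasks in the order of $j+N_j^\delta$, and continue as long as their estimates can be reconciled. For $m\ge1$ put
$$J_m=\{j:\ j+N_j^\delta\le m\},$$
$$\Phi_m(z)=\frac{\|z-x^\delta\|^2}{\delta^2}+\sum_{j\in J_m}w_j\,\frac{\|z-u_j\|_{i(j)}^2}{r_j^2}. \tag{6}$$
The set $J_m$ is finite. On the intersection of the domains involved, with its Hilbert graph norm, $\Phi_m$ is a continuous coercive quadratic functional. It has a unique minimizer $z_m$, which is the solution of one linear problem of Tikhonov–Morozov type.

Since $J_1$ is empty, $\Phi_1(z_1)=0$. The minimum values are nondecreasing in $m$. We define
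$$m(\delta)=\max\{m\le1+1/\delta:\ \Phi_m(z_m)\le2\},\qquad S_\delta x^\delta=z_{m(\delta)}. \tag{7}$$
Only finitely many operators and linear problems enter for a given $\delta$.

Continuing for as long as estimates remain compatible is in the spirit of Lepskii [9]. The eventual rejection of each false closed hypothesis in a countable list is the principle used by Dembo and Peres [1] in hypothesis testing.

**Lemma 3.1.** *If $N_j(x)<\infty$, then for all sufficiently small $\delta$,*
$$E_{i(j)}(x,\delta)\le\Big(1+\sqrt{2/w_j}\Big)\min_{n\ge N_j(x)}\big(\varphi_j(n)+\delta\sqrt n\big).$$

*Proof.* Let $m=j+N_j(x)$. Since $N_j^\delta\le N_j(x)$, we have $j\in J_m$. Take $\delta$ so small that $m\le1+1/\delta$ and that Lemma 2.2, with this $m$, applies to each of the tasks $1,\dots,m$.

If $k\in J_m$, then $k<m$ and $N_k^\delta<m$. It follows that $N_k^\delta=N_k(x)$. By (5),
$$\Phi_m(x)\le1+\sum_kw_k\le2.$$
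Therefore $m(\delta)\ge m$, and so $j\in J_{m(\delta)}$. From (6) and (7),
$$\|S_\delta x^\delta-u_j\|_{i(j)}\le\sqrt{2/w_j}\;r_j.$$
Add the estimate (5) for task $j$, and use $N_j^\delta=N_j(x)$ in the definition of $r_j$. $\square$

**Theorem 3.1.** *Let $L_1,L_2,\dots$ be any closed densely defined operators on $H$, and let $\mathcal N\subset(0,\infty)$ be countable. There is a list of tasks for which the smoother (7) has the following properties for every $x\in H$ and every $i$.*

(a) *$\|S_\delta x^\delta-x\|\le3\delta$ whenever $\|x^\delta-x\|\le\delta$.*

(b) *If $x\in\mathcal D(L_i)$, then $E_i(x,\delta)\to0$.*

(c) *If $x\in X_\nu(L_i)$ and $\nu\in\mathcal N$, then $E_i(x,\delta)=O(\delta^{\theta(\nu)})$.*

(d) *If $x\in X_\nu(L_i)$ for any $\nu>0$, then $E_i(x,\delta)=O(\delta^{\gamma})$ for every $\gamma<\theta(\nu)$.*

*The range of $\delta$ in which the order estimates hold may depend on $x$, $i$ and the exponent.*

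*Proof.* Enlarge $\mathcal N$ to contain the positive rationals, and enumerate it as $\nu_1,\nu_2,\dots$. For each $i,l\ge1$ form two tasks with operator $L_i$ and weight $2^{-i-l-1}$. One has $\varphi(n)=2^{-l}$ and the other has $\varphi(n)=n^{-\nu_l}$. The weights sum to at most one. List these tasks in any order.

By (7), $\|S_\delta x^\delta-x^\delta\|\le\sqrt2\,\delta$, which gives (a).

If $x\in\mathcal D(L_i)$, then $e_n(x)\to0$ for this operator. Lemma 3.1 therefore applies to every task of the first kind for $L_i$, and yields
$$\limsup_{\delta\to0}E_i(x,\delta)\le\big(1+2^{(i+l+2)/2}\big)2^{-l}.$$
Letting $l\to\infty$ proves (b).

If $x\in X_\nu(L_i)$ with $\nu=\nu_l$, then Lemma 2.1 shows that $N_j(x)<\infty$ for the corresponding task of the second kind. Taking $n=\lceil\delta^{-2/(2\nu+1)}\rceil$ in Lemma 3.1 proves (c). Since the spaces $X_\nu(L_i)$ decrease with $\nu$, (d) follows from (c) for rational exponents. $\square$

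Any countable collection of other proposed error bounds, logarithmic ones for example, can be added to the list in the same way.

One may also want an output that always lies in all the domains and depends continuously on the data. The obvious necessary condition is sufficient.

**Corollary 3.1.** *Let $\Delta$ be a subspace of $\bigcap_i\mathcal D(L_i)$. A smoother with values in $\Delta$ that stabilizes every $L_i$ exists if and only if $\Delta$ is dense in each finite intersection of the domains, for the sum of the corresponding graph norms. It can then be chosen to satisfy (b)–(d), with each $S_\delta$ continuous from $H$ into every $\mathcal D(L_i)$.*

*Proof.* For necessity, note that $S_\delta x\to x$ in the graph norm of every operator whose domain contains $x$.

Conversely, the condition implies that $\Delta$ is also dense in $H$. We may therefore replace $z_{m(\delta)}$ by an element of $\Delta$ at which $\Phi_{m(\delta)}\le3$. This only changes $2/w_j$ to $3/w_j$ in Lemma 3.1. Call the resulting smoother $S'_\delta$.

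Take a locally finite continuous partition of unity $(\chi_a)$ on $H$, with $\chi_a$ supported in a ball of radius $\delta$ about a point $y_a$, and put
$$S_\delta y=\sum_a\chi_a(y)\,S'_{2\delta}y_a.$$
Locally this is a finite combination of fixed vectors of $\Delta$ with continuous coefficients. If $\|y-x\|\le\delta$ and $\chi_a(y)\ne0$, then $\|y_a-x\|\le2\delta$. By convexity, the errors of $S_\delta$ are at most those of $S'_{2\delta}$. $\square$

## 4. Sharpness of the orders

For one operator, the loss of order in (d) is unnecessary. We now show that for two it cannot be avoided.

Consider triples of rationals $(\varepsilon,\gamma,b)$ with $0<\varepsilon<1/4$, $0\le\gamma<1$ and $b>0$. To each triple attach a two-dimensional Hilbert space, called a *block*, with the unit vectors
$$p=(1,0),\qquad q=\big(\sqrt{1-\varepsilon^2},\,\varepsilon\big).$$
On this block let $A$ have the eigenvalue $1$ on $p$ and $\varepsilon^{\gamma-1}$ on $p^\perp$. Let $B$ have the eigenvalue $1$ on $q$ and $1+b/\varepsilon$ on $q^\perp$. Then, for $s>0$,
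$$\|p-q\|\le2\varepsilon,\qquad\|Bp\|\le1+b,\qquad\|A^sq\|\le1+\varepsilon^{1-s(1-\gamma)}. \tag{8}$$

Let $H$, $A$ and $B$ be the orthogonal sums over all blocks. The space is separable, and $A,B\ge I$ are self-adjoint. The finite sums of block vectors form a common core, and $X_\nu(A)=\mathcal D(A^{2\nu+1})$.

**Lemma 4.1.** *Let $z$ belong to the block $(\varepsilon,\gamma,b)$, and let $\rho>0$. If $\|A(z-\rho p)\|\le\rho\varepsilon^\gamma/4$, then $\|B(z-cq)\|\ge\rho b/2$ for every scalar $c$.*

*Proof.* The coordinates of $z$ satisfy $|z_1-\rho|\le\rho/4$ and $|z_2|\le\rho\varepsilon/4$. Its component orthogonal to $q$ therefore has length
$$\big|\varepsilon z_1-\sqrt{1-\varepsilon^2}\,z_2\big|\ge\rho\varepsilon/2.$$
The operator $B$ multiplies this component by $1+b/\varepsilon$. $\square$

**Theorem 4.1.** *Let $\mathcal N\subset(0,\infty)$ be an uncountable Borel set. Let $\psi>0$ satisfy $\delta^g\psi(\delta)\to0$ as $\delta\to0$ for every $g>0$. For every smoother that stabilizes $B$, there are $\nu\in\mathcal N$ and $x\in X_\nu(A)\cap\mathcal D(B)$ such that*
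$$\limsup_{\delta\to0}\frac{E_A(x,\delta)}{\delta^{\theta(\nu)}\psi(\delta)}=\infty.$$

*Proof.* The uncountable Borel set $\theta(\mathcal N)\subset(0,1)$ contains a nonempty compact perfect set $P$. We build $x$ one block at a time, while narrowing down its exponent within $P$.

At stage $k$ we have a finite sum $x_{k-1}$ of block vectors, rationals $\rho_k,\eta_k\in(0,1]$, and a nonempty relatively open set $U_k\subset P$. Initially $x_0=0$, $\rho_1=\eta_1=1$ and $U_1=P$.

Since $U_k$ has more than one point, there are a rational $\gamma_k$ and a $g_k>0$ such that both
$$U_k^+=U_k\cap(\gamma_k+g_k,1)\quad\text{and}\quad U_k^-=U_k\cap(0,\gamma_k-g_k)$$
are nonempty. Choose a rational $\varepsilon_k\in(0,1/4)$, smaller than its predecessors, so that $\delta_k=4\varepsilon_k\rho_k$ satisfies
$$\rho_k\delta_k^{-g_k}\ge16k\,\psi(\delta_k). \tag{9}$$
Use the block $(\varepsilon_k,\gamma_k,\eta_k/\rho_k)$, with vectors $p_k,q_k$. It differs from the blocks used before. Put $y_k=x_{k-1}+\rho_kq_k$, and let $\zeta_k$ be the component of $S_{\delta_k}y_k$ in this block.

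*Case 1:* $\|A(\zeta_k-\rho_kp_k)\|>\rho_k\varepsilon_k^{\gamma_k}/4$. Set $v_k=p_k$, $U_{k+1}=U_k^+$ and $\eta_{k+1}=\eta_k/2$.

*Case 2:* otherwise. Set $v_k=q_k$, $U_{k+1}=U_k^-$ and $\eta_{k+1}=\eta_k$.

In both cases put $x_k=x_{k-1}+\rho_kv_k$ and $\rho_{k+1}=\varepsilon_k\rho_k$.

Let $x=\sum_k\rho_kv_k$. By compactness, choose $\nu\in\mathcal N$ with $\theta=\theta(\nu)\in\bigcap_k\overline{U_k}$. Then $\theta\ge\gamma_k+g_k$ in Case 1, and $\theta<\gamma_k$ in Case 2.

We first check the smoothness of $x$. Let $s=2\nu+1=1/(1-\theta)$. In Case 1, $\|A^sv_k\|=1$. In Case 2, $s(1-\gamma_k)<1$, so (8) gives $\|A^sv_k\|\le2$. Since $\sum\rho_k<\infty$, we obtain $x\in X_\nu(A)$.

Likewise, $\|B\rho_kv_k\|$ equals $\rho_k$ in Case 2 and is at most $\rho_k+\eta_k$ in Case 1. Each occurrence of Case 1 halves $\eta_k$, so $x\in\mathcal D(B)$.

The vector $y_k$ is admissible data for $x$ at level $\delta_k$, because
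$$\|x-y_k\|\le2\varepsilon_k\rho_k+\sum_{l>k}\rho_l\le4\varepsilon_k\rho_k=\delta_k.$$
Also $\delta_k\to0$. In Case 2, Lemma 4.1 gives
$$E_B(x,\delta_k)\ge\|B(\zeta_k-\rho_kq_k)\|\ge\eta_k/2.$$
If Case 1 occurred only finitely often, $\eta_k$ would eventually be constant, and the smoother would not stabilize $B$. So Case 1 occurs infinitely often. At those stages, using $\varepsilon_k\ge\delta_k/4$, $\delta_k<1$ and (9), we find
$$E_A(x,\delta_k)\ge\frac{\rho_k\varepsilon_k^{\gamma_k}}4\ge\frac{\rho_k}{16}\,\delta_k^{\theta-g_k}\ge k\,\delta_k^\theta\,\psi(\delta_k).\qquad\square$$

Taking $\psi=1$, we see that among Borel sets $\mathcal N$, properties (b) and (c) of Theorem 3.1 can be guaranteed for all countable families exactly when $\mathcal N$ is countable. Allowing a logarithmic factor in (c) does not change this.

## 5. Linear schemes

In this section $H$ is separable. Suppose that a linear smoother stabilizes $L$. Taking $x=0$ shows that $S_\delta$ is bounded from $H$ into $\mathcal D(L)$ for small $\delta$. The uniform boundedness principle, applied along sequences $\delta\to0$, then gives
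$$\limsup_{\delta\to0}\|S_\delta\|_{\mathcal D(L)\to\mathcal D(L)}<\infty. \tag{10}$$
In particular, if a linear smoother stabilizes two operators, its values eventually lie in both domains, and so the intersection of the domains is a common core.

The converse holds with an iteration of the form used in [3]. The proof starts from the familiar simultaneous diagonalization of two Hilbert norms (compare [11]). The additional step is to make the coefficient functionals continuous on the data space.

**Theorem 5.1.** *Suppose $\Delta=\mathcal D(L_1)\cap\mathcal D(L_2)$ is a core for $L_1$ and for $L_2$. There is a bounded linear operator $W:H\to\Delta$ with the following property. Let $0<\beta_n\le1$ and $\sigma(n)=\beta_1+\dots+\beta_n\to\infty$, and set*
$$x_0^\delta=0,\qquad x_{n+1}^\delta=x_n^\delta+\beta_{n+1}W(x^\delta-x_n^\delta).$$
*If $n(\delta)\to\infty$ and $\delta^2\sigma(n(\delta))\to0$, then $S_\delta x^\delta=x_{n(\delta)}^\delta$ stabilizes both operators.*

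*Proof.* Write $D_i=\mathcal D(L_i)$. With the inner product $\langle\cdot,\cdot\rangle_1+\langle\cdot,\cdot\rangle_2$, the space $\Delta$ is a separable Hilbert space. Define $Q$ on $\Delta$ by $\langle Qu,v\rangle_\Delta=\langle u,v\rangle_1$. Then $0\le Q\le I$, and both $Q$ and $I-Q$ are injective.

For $k\in\mathbb Z$, let $\Delta_k$ be the spectral subspace of $Q$ for the set where $4^k\le\lambda/(1-\lambda)<4^{k+1}$. These subspaces have dense span in $\Delta$, are mutually orthogonal in both graph norms, and satisfy
$$2^k\|u\|_2\le\|u\|_1\le2^{k+1}\|u\|_2,\qquad u\in\Delta_k.$$
Choose a basis of each $\Delta_k$ that is orthonormal for $\|\cdot\|_2$, and list the union as $(h_j)$. By the core assumption, this is an orthonormal basis of $D_2$ and, after normalization, a Riesz basis of $D_1$.

The two coefficient functionals of $h_j$ agree on $\Delta$, since the span of the basis is dense there. They therefore define a bounded functional $f_j$ on the Hilbert space $\Sigma=D_1+D_2$, normed by
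$$\|u\|_\Sigma^2=\min_{u=u_1+u_2}\big(\|u_1\|_1^2+\|u_2\|_2^2\big).$$
The functionals $\langle\cdot,g\rangle$ with $g\in H$ are bounded on $\Sigma$ and separate its points, so they are dense in $\Sigma^*$. Choose $g_j\in H$ with
$$\sum_j\|\langle\cdot,g_j\rangle-f_j\|_{\Sigma^*}\|h_j\|_\Delta\le\tfrac12,$$
and put
$$Uu=u+\sum_j\big(\langle u,g_j\rangle-f_j(u)\big)h_j.$$
On each of $D_1$, $D_2$ and $\Delta$ we have $\|U-I\|\le1/2$. Hence $U$ is invertible on all three spaces by the same Neumann series. Moreover, $f_j(Uu)=\langle u,g_j\rangle$. Thus the vectors $v_j=U^{-1}h_j\in\Delta$ form, after normalization, a Riesz basis of each $D_i$, and the coefficient of $v_j$ in $u$ is $\langle u,g_j\rangle$.

Choose $s_j\in(0,1]$ with $\sum_j\sqrt{s_j}\,\|g_j\|\|v_j\|_\Delta\le1$, and define
$$Wu=\sum_js_j\langle u,g_j\rangle v_j.$$
With $\pi_n(s)=\prod_{k\le n}(1-\beta_ks)$, induction gives
$$x_n^\delta=\sum_j(1-\pi_n(s_j))\langle x^\delta,g_j\rangle v_j.$$
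We have $0\le1-\pi_n(s)\le\min(1,\sigma(n)s)\le\sqrt{\sigma(n)s}$. Consequently, for $x\in D_i$,
$$\|x-x_n^\delta\|_i\le\Big\|\sum_j\pi_n(s_j)\langle x,g_j\rangle v_j\Big\|_i+\delta\sqrt{\sigma(n)}.$$
Since $0\le\pi_n(s_j)\le e^{-\sigma(n)s_j}$, the first term tends to zero by the Riesz basis property and dominated convergence. $\square$

The order estimates for one operator have no such extension.

**Theorem 5.2.** *Let $A$ and $B$ be the operators of Section 4, and let $0<\omega(\delta)\to0$. For every linear smoother that stabilizes $B$, there is an $x\in\mathcal D(B)$ with $Ax=x$ for which $E_A(x,\delta)\ne O(\omega(\delta))$. This vector belongs to $X_\nu(A)$ for every $\nu$.*

*Proof.* By (10) and $B\ge I$, there is a $C$ such that $\|BS_\delta u\|\le C\|Bu\|$ for $u\in\mathcal D(B)$ and small $\delta$. Fix a rational $b>2C$. For $k\ge5$, let $p_k,q_k$ be the vectors of the block $(1/k,0,b)$, and put $\delta_k=2/k$. Let $Y$ be the closed span of the $p_k$. Then $A=I$ on $Y$, and $Y\subset\mathcal D(B)$ by (8).

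Suppose $E_A(x,\delta)=O(\omega(\delta))$ for every $x\in Y$. For large $k$, the operators $(S_{\delta_k}-I)/\omega(\delta_k)$ are bounded from $Y$ into $\mathcal D(A)$. They are pointwise bounded, hence uniformly bounded. Therefore
$$E_A(p_k,\delta_k)\le\|(S_{\delta_k}-I)p_k\|_A+E_A(0,\delta_k)\to0.$$
On the other hand, $\|p_k-q_k\|\le\delta_k$ and $\|BS_{\delta_k}q_k\|\le C<b/2$. Apply Lemma 4.1, with $\rho=1$ and $c=0$, to the block component of $S_{\delta_k}q_k$. It gives $E_A(p_k,\delta_k)>1/4$, a contradiction. $\square$

For a general finite family we adapt Grothendieck's trace criterion for the approximation property [5].

**Theorem 5.3.** *Let $D_i=\mathcal D(L_i)$, $1\le i\le m$, carry their graph inner products, and let $\Delta=\bigcap_iD_i$. A linear smoother that stabilizes $L_1,\dots,L_m$ exists if and only if the following holds:*

(T) *Whenever $T_i$ is of trace class on $D_i$ for each $i$, and $\sum_iT_iv=0$ for all $v\in\Delta$, one has $\sum_i\operatorname{tr}T_i=0$.*

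*In that case the smoother can be chosen to consist of finite rank operators that are contractions in all $m$ graph norms.*

*Proof.* Suppose a linear smoother exists. Give $\Delta$ the sum of the graph inner products. For small $\delta$, the operator $S_\delta:D_i\to\Delta$ is bounded, and $T_i:\Delta\to D_i$ is of trace class. By cyclicity of the trace,
$$\sum_i\operatorname{tr}_{D_i}(T_iS_\delta)=\operatorname{tr}_\Delta\Big(\sum_iS_\delta T_i\Big)=0.$$
On each $D_i$, the operators $S_\delta$ tend strongly and boundedly to $I$. The left side therefore tends to $\sum_i\operatorname{tr}T_i$, proving (T).

Conversely, let $\mathcal K$ be the space of $m$-tuples of compact operators on $D_1,\dots,D_m$, with the maximum norm. Its dual consists of tuples of trace class operators, and its bidual of tuples of bounded operators. Let $\mathcal F\subset\mathcal K$ be spanned by the operators $\langle\cdot,g\rangle v$, with $g\in H$ and $v\in\Delta$, acting on all the $D_i$.

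The pairing of $(T_i)$ with such an operator is $\langle\sum_iT_iv,g\rangle$. Thus (T) says that
$$(I,\dots,I)\in\mathcal F^{\perp\perp}=\mathcal F^{**}.$$
By Goldstine's theorem, this tuple is a weak-star limit of elements of the unit ball of $\mathcal F$. Passing to convex combinations gives approximation in norm on any finite collection of vectors from the spaces $D_i$. By separability, there is a sequence $F_n$ in that unit ball that tends strongly to $I$ on each $D_i$. Set $S_\delta=F_{n(\delta)}$, where $n(\delta)\to\infty$ so slowly that $\delta\|F_{n(\delta)}\|_{H\to\Delta}\to0$. $\square$

## 6. An illustration

We close with numerical differentiation in $H=L^2(-1,1)$. For every open subinterval $J$ with rational endpoints and every $k\ge1$, consider the operator $u\mapsto(u|_J)^{(k)}$, defined when $u|_J\in H^k(J)$. These operators form a countable family.

Theorem 3.1 provides one smoother whose output converges in $H^k(J)$ whenever $x|_J\in H^k(J)$. Part (a) and the interpolation inequality for derivatives then give
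$$\|(S_\delta x^\delta-x)^{(l)}\|_{L^2(J)}=o(\delta^{1-l/k}),\qquad1\le l\le k.$$
The order on each such interval is thus governed by the smoothness of $x$ on that interval alone. No boundary conditions are required, and $x$ may jump at the endpoints.

Linear methods fail on much smaller families. Define
$$L_1u=(u|_{(-1,0)})',\qquad\mathcal D(L_1)=\{u\in H:\ u|_{(-1,0)}\in H^1(-1,0)\},$$
$$L_2u=\big(u',\,(u|_{(0,1)})''\big),\qquad\mathcal D(L_2)=\{u\in H^1(-1,1):\ u|_{(0,1)}\in H^2(0,1)\}.$$
Both operators are closed, and $\mathcal D(L_2)\subset\mathcal D(L_1)\subset H$ with dense inclusions. For the first inclusion, keep the left half of $u\in\mathcal D(L_1)$ and approximate its right half in $L^2$ by smooth functions with the value $u(0-)$ at $0$. Corollary 3.1 therefore supplies a continuous smoother for $I,L_1,L_2$ with values in $\mathcal D(L_2)$.

**Theorem 6.1.** *Let $F_n:H\to\mathcal D(L_2)$ be bounded linear operators that converge strongly to the identity on $H$ and on $\mathcal D(L_2)$. Let $x$ be the indicator function of $(0,1)$, so that $L_1x=0$. Then $\|L_1F_nx\|\to\infty$.*

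*Consequently, no stopping rule for such a sequence stabilizes $L_1$, and no linear smoother stabilizes all three of $I,L_1,L_2$.*

*Proof.* The functional $\ell_n(u)=(F_nu)(0)$ is bounded on $H$. The operators $F_n$ are uniformly bounded on $H$ and on $\mathcal D(L_2)$. The standard inequality
$$|v(0)|\le c\,\|v\|_{L^2(0,1)}^{3/4}\|v\|_{H^2(0,1)}^{1/4}$$
therefore gives, with $C$ independent of $n$,
$$|\ell_n(u)|\le C\|u\|^{3/4}\|u\|_{L_2}^{1/4},\qquad u\in\mathcal D(L_2). \tag{11}$$

Let $u_k$ be the continuous function that is $0$ on $[-1,-2^{-k}]$, is $1$ on $[0,1]$, and is linear in between. Then $u_k\in\mathcal D(L_2)$, $u_k\to x$ in $H$, and
$$\|u_{k+1}-u_k\|\le2^{-k/2},\qquad\|u_{k+1}-u_k\|_{L_2}=O(2^{k/2}).$$
Apply (11) to these differences and sum. This yields
$$|\ell_n(x)-\ell_n(u_k)|=O(2^{-k/4})$$
uniformly in $n$. For fixed $k$ we have $\ell_n(u_k)\to u_k(0)=1$. Hence $\ell_n(x)\to1$.

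Each $F_nx$ is continuous at $0$. Its restriction $v_n$ to $(-1,0)$ thus satisfies $v_n(0)\to1$, while $\|v_n\|\to0$. Since
$$|v_n(0)|^2\le\|v_n\|^2+2\|v_n\|\|v_n'\|,$$
we conclude that $\|L_1F_nx\|=\|v_n'\|\to\infty$.

Finally, $F_nx\ne x$ for every $n$, because $x\notin\mathcal D(L_2)$. So $\inf_n\|F_nx-x\|_{L_1}>0$, and no choice of index gives convergence, even for exact data. A linear smoother for all three operators would contradict this along any sequence $\delta_n\to0$. $\square$

Our last example shows why Theorem 3.1 is stated for countable families. For $-1<s<1$, let $M_s$ be differentiation on the domain $H^1(-1,s)\oplus H^1(s,1)$.

**Theorem 6.2.** *No smoother stabilizes uncountably many of the operators $M_s$.*

*Proof.* Let $x_s$ be the indicator function of $(s,1)$. The jump at $s$ is a bounded functional on $\mathcal D(M_s)$. If $M_s$ is stabilized, there is therefore an integer $k$ such that, for $\delta=1/k$ and all $\|y-x_s\|\le\delta$, the function $S_\delta y$ lies in $\mathcal D(M_s)$ and has a nonzero jump at $s$.

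Among uncountably many such $s$, two distinct values $s,s'$ share the same $k$ and satisfy $|s-s'|\le k^{-2}$. Then $\|x_s-x_{s'}\|\le1/k$. It follows that $S_{1/k}x_s$ jumps at $s$ and also belongs to $\mathcal D(M_{s'})$, whose elements are continuous at $s$. This is impossible. $\square$
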